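# A short proof of convergence for Crombez's non-monotone method of projections onto convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crombez gave a parallel projection algorithm for finitely many closed convex sets with a common point in a Euclidean space, and proved that it converges to such a point, although its iterates need not be Fejér monotone. We give a short, self-contained proof of this theorem. The two branches of the algorithm turn out to compute one and the same metric projection, so that a single inequality covers every step.

*Mathematics Subject Classification:* 65B99, 65K05.
*Key words and phrases:* convex feasibility problem, supporting half-space, quasi-Fejér sequence.

## 1. Introduction

Let $C_1,\dots,C_r$ be closed convex subsets of $\mathbb R^m$ with nonempty intersection $C^*$. The convex feasibility problem asks for a point of $C^*$. Pierra [9] recast it as a problem about two sets in $(\mathbb R^m)^r$, the diagonal subspace $\mathcal D$ and the product $\mathcal F=C_1\times\dots\times C_r$. His extrapolated method moves inside $\mathcal D$ until it meets a hyperplane supporting $\mathcal F$. For related uses of extrapolation and supporting hyperplanes, see [1] and [8].

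To escape the slow convergence known as tunneling, Crombez [5] modified this method. The step from $X_k\in\mathcal D$ to $X_{k+1}\in\mathcal D$ is computed from an auxiliary point $Z_k$ that may lie outside $\mathcal D$. If a certain parameter $\lambda_{k+1}$ exceeds 1, the step is extrapolated. Otherwise it is not, and the distance to a solution may increase. Further non-monotone algorithms appear in [6] and [7].

The convergence proof in [5] distinguishes whether steps of the second kind occur finitely or infinitely often. In the latter case it cuts the sequence into blocks and recovers monotonicity from block to block by a chain of estimates from plane geometry. In both cases it refers to an earlier paper for the passage to the limit. We know of no other published proof of this theorem.

Our proof rests on the observation that both kinds of step are given by

$$X_{k+1}=P_{\mathcal K_k}(P_{\mathcal F}Z_k),\tag{1}$$

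where $P$ denotes metric projection and $\mathcal K_k$ is the part of $\mathcal D$ lying in a half-space that supports $\mathcal F$ at $P_{\mathcal F}Z_k$. Neither projection increases the distance to a solution. Passing from $X_k$ to $Z_k$ adds only $O(k^{-2})$ to the squared distance, and these errors are summable. No blocks are needed, and the frequency of the two kinds of step plays no role.

The closest earlier argument known to us is that of Behling, Bello-Cruz and Santos [2, Lemmas 3 and 5]. For a point *in* the subspace, they identify the circumcentered-reflection step with the projection onto the same set $\mathcal K_k$, and they deduce convergence from Fejér monotonicity. This is essentially the case $Z_k\in\mathcal D$ of (1). What we add is that, if one projects $P_{\mathcal F}Z_k$ instead of $Z_k$, the description remains valid outside $\mathcal D$ and includes Crombez's second branch. Our final limit argument is the standard one for quasi-Fejér sequences, a notion going back to Ermol'ev (see [3], and [4] for a related framework). We write it out in full.

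Section 2 states the algorithm and proves (1). Section 3 proves the theorem. Section 4 contains two remarks on the parameters, which the proof does not need.

## 2. Description of the algorithm

Give $\mathcal H=(\mathbb R^m)^r$ its standard inner product and norm. Put $q(\boldsymbol x)=(\boldsymbol x,\dots,\boldsymbol x)$ and $\mathcal D=q(\mathbb R^m)$. Then $\mathcal D$ is a linear subspace, $\mathcal F$ is closed and convex, and $\mathcal F\cap\mathcal D=q(C^*)\ne\emptyset$.

We use the basic property of the projection onto a nonempty closed convex set $\mathcal C\subset\mathcal H$:

$$\langle V-P_{\mathcal C}Z,\;Z-P_{\mathcal C}Z\rangle\le0\qquad(Z\in\mathcal H,\ V\in\mathcal C).\tag{2}$$

Expanding the square shows that this is equivalent to

$$\|P_{\mathcal C}Z-V\|^2+\|P_{\mathcal C}Z-Z\|^2\le\|Z-V\|^2.\tag{3}$$

With a point $Z\in\mathcal H$ we associate

$$X=P_{\mathcal D}Z,\qquad W=P_{\mathcal F}Z,\qquad G=P_{\mathcal D}(W-Z)=P_{\mathcal D}W-X,$$

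and the closed convex set

$$\mathcal K(Z)=\{V\in\mathcal D:\langle V-W,Z-W\rangle\le0\}.$$

By (2), $\mathcal K(Z)$ contains $\mathcal F\cap\mathcal D$. When $G\ne0$, Crombez's parameter is defined as

$$\lambda=\lambda(Z)=\frac{\langle X-W,Z-W\rangle}{\|G\|^2}.\tag{4}$$

**Lemma 1.** (a) *If $Z\in\mathcal D\setminus\mathcal F$, then $G\neq0$.*

(b) *If $Z\in\mathcal H$ and $G\ne0$, then $P_{\mathcal K(Z)}W=X+\max(1,\lambda)\,G$.*

*Proof.* For $V\in\mathcal D$ we have $V-X\in\mathcal D$, and hence

$$\langle V-W,Z-W\rangle=\langle X-W,Z-W\rangle-\langle V-X,G\rangle.\tag{5}$$

(a) Here $X=Z$. Taking $V\in\mathcal F\cap\mathcal D$ in (5) gives $\langle V-X,G\rangle\ge\|Z-W\|^2>0$.

(b) By (4) and (5),

$$\mathcal K(Z)=\{V\in\mathcal D:\langle V-X,G\rangle\ge\lambda\|G\|^2\},$$

which is a half-space of $\mathcal D$ with normal $G$. By the Pythagorean theorem, $W$ and $P_{\mathcal D}W=X+G$ have the same nearest point in this subset of $\mathcal D$. If $\lambda\le1$, then $X+G$ lies in the half-space and is itself that point. If $\lambda>1$, the nearest point is reached by following the normal from $X+G$ to the boundary, and it is $X+\lambda G$. $\square$

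The algorithm of [5] is the following.

**Algorithm.** Fix $M,B>0$ and $Z_0=X_0\in\mathcal D$. Suppose that $Z_k$ and $X_k=P_{\mathcal D}Z_k$ are given. If $X_k\in\mathcal F$, stop, and regard the sequence as constant from then on. Otherwise perform these two steps.

(i) If $P_{\mathcal D}(P_{\mathcal F}Z_k)=X_k$, replace $Z_k$ by $X_k$.

(ii) Put $\lambda_{k+1}=\lambda(Z_k)$.

**a.** If $\lambda_{k+1}>1$, put

$$\begin{aligned}
Y_{k+1}&=Z_k+\lambda_{k+1}(P_{\mathcal F}Z_k-Z_k),\\
X_{k+1}&=P_{\mathcal D}Y_{k+1},\\
Z_{k+1}&=X_{k+1}+\gamma_{k+1}(X_{k+1}-Y_{k+1}),
\end{aligned}$$

where

$$\gamma_{k+1}=\min\Big(\frac1{\lambda_{k+1}},\frac M{k+1}\Big)\,\min\Big(1,\frac B{\|X_{k+1}-Y_{k+1}\|}\Big).\tag{6}$$

**b.** If $\lambda_{k+1}\le1$, put $Z_{k+1}=X_{k+1}=P_{\mathcal D}(P_{\mathcal F}Z_k)$. $\square$

From now on $Z_k$ denotes the point obtained after step (i). We use the notation $X,W,G,\lambda$ for $Z=Z_k$.

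Every step is well defined. Step (i) and Lemma 1(a) ensure that $G\ne0$, so $\lambda$ exists and $Z\ne W$. In case a, the affine function $f(U)=\langle U-W,Z-W\rangle$ vanishes at $X_{k+1}=X+\lambda G$ by (5), whereas $f(Y_{k+1})=(1-\lambda)\|Z-W\|^2<0$. Thus the denominator in (6) is nonzero. The new auxiliary point also satisfies $f>0$, so by (2) it lies outside $\mathcal F$, as the formulation in [5] presupposes. In both cases $P_{\mathcal D}Z_{k+1}=X_{k+1}$.

Case a gives $X_{k+1}=X+\lambda G$, and case b gives $X_{k+1}=X+G$. Hence Lemma 1(b) proves (1), with $\mathcal K_k=\mathcal K(Z_k)$. Moreover, either $Z_k=X_k$ or $Z_k-X_k=\gamma_k(X_k-Y_k)$, so by (6)

$$Z_k-X_k\perp\mathcal D,\qquad\|Z_k-X_k\|\le\frac{MB}k\qquad(k\ge1).\tag{7}$$

## 3. Convergence of the constructed sequence

We need only (1) and (7). Write $d(U,\mathcal F)$ for the distance from $U$ to $\mathcal F$.

**Lemma 2.** *At every step of the algorithm with $k\ge1$, and for every $V\in\mathcal F\cap\mathcal D$,*

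$$\|X_{k+1}-V\|^2+d(X_{k+1},\mathcal F)^2\le\|X_k-V\|^2+\frac{M^2B^2}{k^2}.$$

*Proof.* Put $W_k=P_{\mathcal F}Z_k$, so that $X_{k+1}=P_{\mathcal K_k}W_k$. The point $V$ lies in $\mathcal K_k$, in $\mathcal F$ and in $\mathcal D$. Applying (3) to $\mathcal K_k$, then (3) to $\mathcal F$, and then the Pythagorean theorem, we get

$$\begin{aligned}
\|X_{k+1}-V\|^2+\|X_{k+1}-W_k\|^2&\le\|W_k-V\|^2\le\|Z_k-V\|^2\\
&=\|X_k-V\|^2+\|Z_k-X_k\|^2.
\end{aligned}$$

Now use $W_k\in\mathcal F$ and (7). $\square$

**Theorem** (Crombez [5]). *Let $C_1,\dots,C_r\subset\mathbb R^m$ be closed convex sets with nonempty intersection $C^*$. For all $M,B>0$ and $\boldsymbol x_0\in\mathbb R^m$, the sequence $\{X_k\}$ generated by the algorithm from $X_0=q(\boldsymbol x_0)$ converges to a point of $\mathcal F\cap\mathcal D$. Consequently $\boldsymbol x_k=q^{-1}(X_k)$ converges to a point of $C^*$.*

*Proof.* If the algorithm stops, it does so in $\mathcal F\cap\mathcal D$. Otherwise, for $V\in\mathcal F\cap\mathcal D$ and $k\ge1$, put

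$$e_k(V)=\|X_k-V\|^2+\sum_{j\ge k}\frac{M^2B^2}{j^2}.$$

Lemma 2 says that

$$e_{k+1}(V)+d(X_{k+1},\mathcal F)^2\le e_k(V).$$

So the nonnegative sequence $e_k(V)$ is nonincreasing, $\{X_k\}$ is bounded, and $d(X_k,\mathcal F)\to0$. Some subsequence of $\{X_k\}$ therefore converges, and its limit $A$ lies in $\mathcal F\cap\mathcal D$. Along this subsequence $e_k(A)\to0$. Since $e_k(A)$ is nonincreasing, the whole sequence $e_k(A)$ tends to $0$. Hence $X_k\to A$ and $\boldsymbol x_k\to q^{-1}(A)\in C^*$. $\square$

## 4. Concluding remarks

**1.** The proof uses the bound in (7) only through $\sum_k\|Z_k-X_k\|^2<\infty$. The theorem therefore remains true if, before step (i), the points $Z_k\in X_k+\mathcal D^\perp$ are chosen in any way that makes this sum finite. For instance, in (6) one may drop the bound $1/\lambda_{k+1}$ and replace $M/(k+1)$ by $M/(k+1)^p$ with $p>1/2$.

**2.** The argument in [5] uses two other consequences of (6), namely $0<\gamma_k\le1/\lambda_k$ and $\|Z_k-X_k\|\to0$. Formula (1) also gives convergence from these two properties alone. Suppose that the algorithm does not stop, and put $u_k=\|W_k-X_{k+1}\|$ and $v_k=\|W_k-Z_k\|$. In case a, with $t=1/\lambda_{k+1}\in(0,1)$,

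$$t\,(Y_{k+1}-X_{k+1})=t\,(W_k-X_{k+1})+(1-t)(W_k-Z_k).$$

Hence $\|Z_{k+1}-X_{k+1}\|\le\max(u_k,v_k)$. This bound is trivial in case b and after a replacement in step (i). For $V\in\mathcal F\cap\mathcal D$, formula (1) and two applications of (3) give $\|X_{k+1}-V\|^2+u_k^2+v_k^2\le\|Z_k-V\|^2$. By the Pythagorean theorem,

$$\|Z_{k+1}-V\|^2+\min(u_k,v_k)^2\le\|Z_k-V\|^2.$$

Thus the auxiliary sequence $\{Z_k\}$ is Fejér monotone at every step, and $\min(u_k,v_k)\to0$. As $W_k\in\mathcal F$ and $Z_k-X_k\to0$, the bounded sequence $\{Z_k\}$ has a cluster point in $\mathcal F\cap\mathcal D$. By monotonicity it converges to that point, and so does $\{X_k\}$.

## References

[1] H. H. Bauschke, P. L. Combettes and S. G. Kruk, Extrapolation algorithm for affine-convex feasibility problems, *Numer. Algorithms* **41** (2006), 239–274.

[2] R. Behling, Y. Bello-Cruz and L.-R. Santos, On the circumcentered-reflection method for the convex feasibility problem, *Numer. Algorithms* **86** (2021), 1475–1494; lemma numbers refer to arXiv:2001.01773.

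[3] P. L. Combettes, Quasi-Fejérian analysis of some optimization algorithms, Inherently parallel algorithms in feasibility and optimization and their applications, *Elsevier*, 2001, 115–152.

[4] P. L. Combettes and L. E. Glaudin, Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods, *SIAM J. Optim.* **27** (2017), no. 4; arXiv:1704.03563.

[5] G. Crombez, Improving the speed of convergence in the method of projections onto convex sets, *Publ. Math. Debrecen* **58** (2001), 29–48.

[6] G. Crombez, Non-monotoneous parallel iteration for solving convex feasibility problems, *Kybernetika* **39** (2003), 547–560.

[7] G. Crombez, A sequential iteration algorithm with non-monotoneous behaviour in the method of projections onto convex sets, *Czechoslovak Math. J.* **56** (2006), 491–506.

[8] C. H. J. Pang, Accelerating the alternating projection algorithm for the case of affine subspaces using supporting hyperplanes, arXiv:1406.4012, 2014.

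[9] G. Pierra, Decomposition through formalization in a product space, *Math. Programming* **28** (1984), 96–115.
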